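# Imperfect recall games beyond spans: a dichotomy for classes closed under rewiring

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-player games with imperfect recall are NP-hard, even without absentmindedness. Gimbert, Paul and Srivathsan solve them by spanning their game structure with one that has A-loss recall. We ask which non-absentminded structures are easy for all payoffs. We answer this for classes of structures assembled from polynomial-time solvable modules, provided that the class is closed under rewiring the information sets that modules share.

We identify two polynomial-time solvable cases. *Tripod-free* structures reduce to weighted matching, and *balanced* structures reduce to submodular minimization. If some member of the class has a component of neither kind, the class is NP-hard, and even APX-hard. Both easy cases contain families on which every A-loss recall span, and every $(\max,+)$ circuit for the value, has exponential size. The algorithms extend to zero-sum games against a maximizer with perfect recall.

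## 1 Introduction

A player with imperfect recall may lose information that she once had. Such players model teams that cannot communicate during play, and they arise when large games are abstracted. Forgetting has a computational price. Perfect recall games are solvable in polynomial time, whereas imperfect recall is NP-hard for a single player [16].

The classical tractable exception is A-loss recall [14]. Gimbert, Paul and Srivathsan [10] went further by studying *game structures*, that is, game trees whose payoffs and probabilities are left open. They showed that every non-absentminded structure is linearly spanned by one with A-loss recall. Small spans then give polynomial-time classes, such as shuffled A-loss recall. Team belief DAGs [23, 3] offer another way to replace imperfect recall by an object on which backward induction works.

These results are sufficient conditions. They leave open whether a structure can be easy for a reason other than backward induction, and what all the reasons are. We settle both questions for classes defined by local rules. We cut a structure into *modules*, which interact through shared information sets called *ports*. A class may prescribe the modules and the kinds of modules that meet at a port. It may not prescribe which copies meet, or how their actions are matched. We call such a class *closed under rewiring*.

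*Contributions.* All players are non-absentminded. The division into modules is part of the input, and our algorithms call a solver for individual modules. Modules may be arbitrarily large. For instance, they may have shuffled A-loss recall or come with a span of polynomial size.

1. We solve games on *tripod-free* structures by weighted matching (Theorem 5), and games on *balanced* structures by submodular minimization (Theorem 7). Both algorithms take polynomial time given the module solver.
2. We prove that there is no third case unless P = NP. If a structure has a component of neither kind, games on its rewirings are APX-hard (Theorem 8). This gives a dichotomy for every class that is closed under rewiring and has polynomial-time solvable modules (Theorem 9).
3. We show that the rewirings of a fixed structure have polynomial spans exactly when their modules are isolated or arranged in cycles. Otherwise some rewirings need exponential spans and exponential $(\max,+)$ circuits (Theorem 10).

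Closure under rewiring is needed for the dichotomy, but not for the algorithms. We do not classify classes that restrict the wiring globally, for example by planarity.

The closest earlier classifications concern constraint satisfaction. Thapper and Živný [21] classify finite-valued languages when a variable may occur any number of times. With two occurrences per variable, matching-like problems appear; see [8, 9, 15] for Boolean results. Our setting has prescribed numbers of occurrences, arbitrary finite domains and arbitrary payoffs, and we know of no classification that covers it. Del Pia and Khajavirad [6] prove treewidth-based hardness for pseudo-Boolean optimization, but their reduction chooses the signs of the monomials, which a game structure fixes.

We use several known tools. Conflict graphs appear in inference [13] and in the study of the value of recall [2]. Our matching algorithm rests on the three-in-a-tree theorem [5] and adapts a reduction from [4]. The circuit lower bound applies a theorem of Korhonen [17].

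*Organization of the document.* Section 2 gives a running example and Section 3 fixes notation. Sections 4 and 5 present the two algorithms, and Section 6 the dichotomy. Section 7 treats two players. Full proofs are in the appendix.

## 2 An example

A firm has agents and desks. Each agent has access to three desks, and each desk has a clerk. Chance hands a job to one agent. If the job arrives at a desk, the clerk chooses how to process it without knowing who sent it. Everyone receives the same payoff, which may depend arbitrarily on the play. Consider four versions.

- **I.** The agent chooses the desk. Each desk serves two agents.
- **II.** The agent accepts or rejects the job. If she accepts, chance chooses one of her desks. Agents are red or blue, and each desk serves one of each colour.
- **III.** As in II, but a desk may serve any two agents.
- **IV.** As in I, but each desk serves three agents.

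An agent, together with the plays that start with her, is a module. The clerks' information sets are the ports. In the worst case, all four versions need exponential A-loss recall spans. We will see that I and II are nevertheless solvable in polynomial time, while III and IV are NP-hard.

## 3 Background and notations

We follow [10]. A one-player *game structure* $T$ is a finite tree of chance nodes and decision nodes, with the decision nodes partitioned into information sets. Its size $|T|$ is its number of leaves. No path visits an information set twice. Distinct information sets have disjoint action sets, each with at least two actions.

A *game* on $T$ adds rational chance probabilities and payoffs. It has an optimal pure strategy [16], and *solving* it means finding one.

The structure has *A-loss recall* if the action sequences leading to two nodes of an information set are always equal, or first differ at two actions of a common information set. An *A-loss recall span* of $T$ is such a structure $T'$ with the following property. The indicator that a pure strategy agrees with the path to a given leaf of $T$ is a linear combination of the corresponding indicators for the leaves of $T'$.

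**Histories and conflicts.** A *history* is the sequence of the player's actions on the path to a node, provided it is nonempty. It *involves* an information set $I$ if it contains an action of $I$. We will use the following property of game trees.

> **(H)** Cutting a history after one of its actions, and replacing that action by any action of the same information set, gives a history.

Two histories *conflict* if they contain different actions of the same information set. The *conflict graph* $G(T)$ has the histories as vertices and the conflicts as edges.

**Lemma 1.** *Solving games on $T$ is polynomial-time equivalent to finding maximum weight independent sets of $G(T)$ for nonnegative weights. Given weights, one can construct a game with nonnegative payoffs whose value is the maximum weight.*

**Modules.** After merging the chance nodes at the top of the tree, we may assume that the root is a chance node with no chance child. A *branch* is a subtree rooted at a decision node just below the root. Leaves just below the root contribute a constant and are ignored.

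Partition the branches into *modules*. An information set that occurs in several modules is a *port* of each of them. A module is *connected* if its conflict graph is connected. By (H), the histories involving a given information set induce a connected graph. Hence a branch is connected, and so is the union of two connected modules with a common port.

**Definition 2.** A *modular structure* is a game structure with a partition into connected modules, none of which has exactly one port.

Every structure has such a partition. Start from its branches, and repeatedly merge a module with exactly one port into a module that shares this port. We keep histories of different modules as distinct vertices, even if they are equal as sequences.

An *incidence* is a pair $(M,I)$ where $I$ is a port of $M$. The incidences are the edges of the bipartite *incidence graph* on modules and ports. The *components* of a modular structure are those of this graph. Each component is a single module or has minimum degree at least two.

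A *module solver* solves games on a single module $M$. By Lemma 1 and the use of zero weights, it finds maximum weight independent sets in all induced subgraphs of $G(M)$.

**Definition 3 (Rewiring).** A *rewiring* of a modular structure $B$ is obtained as follows. For some $N\geq1$, take $N$ copies of every module and of every port. For each incidence $(M,I)$, choose a perfect matching between the copies of $M$ and the copies of $I$. Identify the information set $I$ in each copy of $M$ with the matched copy of the port, using any bijection between their actions.

Information sets other than ports stay private to their copy of the module. Each version of the example is a class closed under rewiring.

**Pins and links.** For a module $M$, let $G^+(M)$ be $G(M)$ with an extra vertex $t_a$, called a *pin*, for every action $a$ of every port. The pin $t_a$ has the conflicts of the one-action sequence $a$. It represents another module's demand that $a$ be played. The pins of one port form a clique, and pins of different ports are nonadjacent.

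A *link* from $I$ to $J\ne I$ is an induced path of $G^+(M)$ from a pin of $I$ to a pin of $J$ whose inner vertices are histories. Its *length* is its number of inner vertices.

**Overview of our work.** A link passes a demand from one port to another. If demands never branch, we obtain a matching problem. If the parities of links are consistent, we obtain a supermodular objective. If both properties fail, rewirings encode independent sets of arbitrary cubic graphs.

## 4 Tripod-free structures

**Definition 4.** A *tripod* of $M$ is an induced tree of $G^+(M)$ that contains pins of three different ports. A component is *tripod-free* if each of its ports lies in exactly two modules and none of its modules has a tripod.

In version I, a tripod would need a history for each of the agent's three choices of desk. These histories form a triangle, so version I is tripod-free. A single module without ports is also tripod-free, and so is a cycle of modules.

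**Theorem 5.** *Given a module solver, games on tripod-free components can be solved in polynomial time. Whether a component is tripod-free can be tested in polynomial time.*

*Proof sketch.* The three-in-a-tree theorem divides a module with no tripod into strips, arranged along the edges of a graph. At each vertex of that graph, an independent set uses the end of at most one strip. Ports with many actions could prevent us from joining the decompositions of different modules. We show that all pins of a port can be placed in a single pendant strip. The decompositions then join, and choosing the ends is a weighted matching problem. ∎

## 5 Balanced structures

Version II has a tripod: the history "reject" conflicts with histories at all three desks. Its tractability comes from parity.

**Definition 6.** A component is *balanced* if each of its ports lies in exactly two modules, and its incidences have a colouring $\chi$ with colours $0,1$ such that:

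1. the two incidences at each port have different colours;
2. a link of $M$ from $I$ to $J$ has odd length if and only if $\chi(M,I)=\chi(M,J)$.

Every link in version II has length three, with "reject" in the middle. Giving each incidence the colour of its agent shows that version II is balanced.

**Theorem 7.** *Given a module solver, games on balanced components can be solved in polynomial time.*

*Proof sketch.* Each module ranks the actions of a port in a way that does not depend on its other ports. After dominated actions are removed, the two modules at a port have opposite rankings. The colouring selects one of the two orders, and the payoff is supermodular on the product of the selected orders. ∎

The algorithm computes $\chi$ itself, but does not verify that the component is balanced. For a fixed structure this is a finite check. Rewiring preserves both tripod-freeness and balance.

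## 6 The dichotomy

**Theorem 8.** *Let $B$ be a fixed modular structure with a component that is neither tripod-free nor balanced. Then computing the value of games with nonnegative payoffs on rewirings of $B$ is NP-hard and APX-hard.*

*Proof sketch.* A tripod, or a port in three modules, supplies a vertex of degree three. Chains of modules supply induced paths, and the failure of balance supplies paths of both parities. We assemble an induced subdivision of any cubic graph in which every edge becomes a path with an odd number of edges. ∎

For version III, take four agents with one desk for each pair. This structure has tripods and is not balanced. In version IV, a port lies in three modules. So both versions are hard.

**Theorem 9 (Dichotomy).** *Let $\mathcal C$ be a class of one-player, non-absentminded modular structures that is closed under rewiring and has a polynomial-time module solver.*

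- *If every component of every member of $\mathcal C$ is tripod-free or balanced, then games on $\mathcal C$ can be solved in polynomial time.*
- *Otherwise computing their value is NP-hard, and APX-hard for nonnegative payoffs.*

*Proof.* In the first case, test each component for tripod-freeness, and apply Theorem 5 if it passes and Theorem 7 if it fails. In the second case, apply Theorem 8 to one offending member. ∎

The rewirings of one fixed structure have modules of bounded size. For these classes the dichotomy needs no assumption on a solver.

**The reach of spans.** The *weight* of a leaf is its payoff times its chance probability. A $(\max,+)$ *circuit for $T$* uses binary maximum gates, binary addition gates and the constant $0$ to compute the value from arbitrary nonnegative leaf weights. Backward induction on a team belief DAG is such a circuit.

**Theorem 10.** *Fix a modular structure $B$.*

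1. *If its incidence graph has maximum degree at most two, its rewirings have A-loss recall spans of polynomial size.*
2. *Otherwise there are $c>0$ and infinitely many rewirings $T$ for which every A-loss recall span and every $(\max,+)$ circuit has size at least $2^{c|T|}$.*

The second statement applies to versions I and II. Thus neither of our algorithms can be replaced by a better choice of span.

## 7 Two-player games

In a zero-sum game between Max and Min, let $T_{\mathrm{Min}}$ be the one-player structure obtained by treating Max's nodes as chance nodes.

**Corollary 11.** *Suppose that Max has perfect recall, and that $T_{\mathrm{Min}}$ is given as a modular structure whose components are each tripod-free or balanced. Given a module solver, the maxmin value in behavioral strategies and a maxmin strategy can be computed in polynomial time.*

This extends the result of [10] in which Min has shuffled A-loss recall.

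## 8 Conclusion

Among classes closed under rewiring, tractable modules compose in exactly two polynomial-time ways, unless P = NP. One leads to matching and the other to submodular minimization. A-loss recall spans stay polynomial only when the incidence graph does not branch.

Two finer questions remain open. One is to classify rewirings that must preserve the names of actions. The other is to combine our local conditions with global restrictions on the wiring.

# Appendix

## A Conflict graphs

**Proof of Lemma 1.** A set of histories is independent exactly when some pure strategy agrees with all of them.

Given a game, add a constant to make its payoffs nonnegative. Give each history the total weight of the leaves with that history. Up to a constant, the payoff of a pure strategy is the weight of the histories that agree with it.

Conversely, let weights $w$ be given, and make every chance move uniform. For each history $h$, choose a node $v$ with that history, and let $p(v)$ be the product of the chance probabilities above $v$. Add $w(h)/p(v)$ to the payoff of every leaf below $v$. This contributes $w(h)$ to a pure strategy that agrees with $h$, and $0$ to any other. ∎

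Call a link from $I$ to $J$ *tight* if only its first history involves $I$ and only its last history involves $J$.

**Lemma A1.** *Let $M$ be a connected module.*

1. *Any two ports are joined by a tight link.*
2. *If a link is not tight, its ports are joined by a link whose length is smaller by one.*
3. *A smallest tripod has exactly three pins, and all its leaves are pins.*

*Proof.* (1) Take a shortest path in $G(M)$ from the histories involving $I$ to those involving $J$. At each end add a pin that conflicts with the end history.

(2) Let the link start with $t_a,h_1,h_2,\ldots$, and suppose that some $h_j$ with $j>1$ involves $I$. The history $h_1$ uses an action $b\neq a$ at $I$. Since $h_j$ is not adjacent to $t_a$, it uses $a$. So it is adjacent to $h_1$, and $j=2$. Replace $t_a,h_1$ by $t_b$. The other end is symmetric.

(3) A leaf that is a history can be deleted. Suppose that the tree contains two pins $t_a,t_b$ of one port. If either is a leaf, it can be deleted. Otherwise, as the tree has no triangle, $t_a$ has a neighbouring history that uses $b$, and $t_b$ has one that uses $a$. These histories conflict, which closes a cycle. So the pins belong to distinct ports. If there were more than three, a leaf could again be deleted. ∎

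## B Tripod-free structures

We use the three-in-a-tree theorem in the form stated in [18]. An *extended strip decomposition* of a graph $G$ consists of a simple graph $H$ and a partition of $V(G)$ into possibly empty *parts* $\eta(o)$. There is one part for each vertex, edge and triangle $o$ of $H$. The part of an edge $e=uv$ is a *strip*. It has two possibly overlapping subsets $\eta(e,u)$ and $\eta(e,v)$, its *interfaces*.

For distinct edges $e,e'$ at $u$, every vertex of $\eta(e,u)$ is adjacent to every vertex of $\eta(e',u)$. Every other edge of $G$ between different parts joins either

- $\eta(u)$ to some $\eta(e,u)$, or
- the part of a triangle to $\eta(e,u)\cap\eta(e,v)$, for an edge $e=uv$ of that triangle.

A vertex $z$ is *peripheral* if $\eta(e,v)=\{z\}$ for a vertex $v$ of degree one in $H$ and its edge $e$.

**Theorem (Chudnovsky and Seymour [5]).** *Given $G$ and $Z\subseteq V(G)$ with $|Z|\ge2$, one can find in polynomial time either an induced tree containing three vertices of $Z$, or an extended strip decomposition in which all interfaces are nonempty and every vertex of $Z$ is peripheral.*

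**Lemma B1.** *Let $M$ be a connected module with at least three ports. In polynomial time one can find either a tripod, or an extended strip decomposition of $G^+(M)$ with the following property. Each port $I$ has its own edge $e_I=u_Iv_I$ such that $v_I$ has degree one, $\eta(v_I)$ is empty, and $\eta(e_I)$ contains all pins of $I$. The second outcome occurs only if $M$ has no tripod.*

*Proof.* Attach a new neighbour $s_a$ to each pin $t_a$. For each port $I$, add a vertex $z_I$ adjacent to the vertices $s_a$ for the actions $a$ of $I$. The resulting graph $G^*$ is connected, and no new vertex lies in a triangle. Let $Z$ consist of the vertices $z_I$.

An induced tree containing three vertices of $Z$ stays connected when the new vertices are deleted, because each added piece is attached along a clique. It therefore gives a tripod. Conversely, a smallest tripod extends to such a tree. Whether such a tree exists can be tested in polynomial time, for each triple of $Z$ [5]. If none exists, the theorem gives a decomposition of $G^*$.

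Let $\eta(uv,v)=\{z_I\}$, where $v$ has degree one. If $u$ has degree two, with other neighbour $u'$, replace the two edges by one edge $vu'$. Its strip is $\eta(uv)\cup\eta(u)\cup\eta(uu')$, and it keeps the two outer interfaces. Since $u$ is in no triangle of $H$, this is again a decomposition with the same properties. Repeat as long as possible, for all ports.

The vertex $u$ cannot have degree one. Otherwise, by connectivity, the parts of $u$, $v$ and $uv$ would cover $G^*$, and there would be at most two peripheral vertices. So $u$ has degree at least three. As interfaces are nonempty, every vertex of $\eta(uv,u)$ lies in a triangle of $G^*$.

It follows that $z_I$ and its neighbours $s_a$ are outside $\eta(uv,u)$. Every edge leaving $\eta(uv)\cup\eta(v)$ starts in this interface. Moving from $z_I$ to $s_a$ and then to $t_a$ shows that all pins of $I$ lie in $\eta(uv)\cup\eta(v)$. Move $\eta(v)$ into the strip and delete the new vertices. ∎

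**Proof of Theorem 5.** Lemma B1 gives the test. For the algorithm, weight the histories as in Lemma 1. Give each pin the same weight, larger than the total weight of all histories.

Let $\widehat G$ be the union of the graphs $G^+(M)$, with pins for the same action identified. It has no edges between histories of different modules. A maximum weight independent set contains one pin of every port, so its histories agree with a common pure strategy. Conversely, every pure strategy gives an independent set with one pin of every port. It therefore suffices to optimize over $\widehat G$. Write $\alpha(A)$ for the maximum weight of an independent subset of $A$.

*Narrow sets.* Call a vertex set *narrow* if its histories and pins belong to the modules and ports of one path or cycle of the incidence graph. A single module counts as a path.

For a narrow set, fix the chosen pin, or the absence of one, at the ports next to a module on that path or cycle. The best choice inside the module then takes one call to the solver. Dynamic programming along the path or cycle computes $\alpha$ in polynomial time. This settles the case in which no module has three or more ports.

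*Joining the decompositions.* Otherwise apply Lemma B1 to every module with at least three ports. Their incidences are paired by chains, possibly empty, of modules with two ports.

For each pair, join the two pendant edges into one edge between their inner endpoints. Its strip consists of the two pendant strips and the graphs $G^+(M)$ of the modules in the chain. It keeps the two inner interfaces. All identified pins lie in this strip, so no new adjacency between parts arises.

We obtain a multigraph $H$, possibly with loops, and a decomposition of $\widehat G$ with one interface for each end of an edge. Interfaces of different ends at the same vertex are disjoint and completely adjacent. Only the original triangles have parts.

*Selections.* In a *selection*, each vertex of $H$ selects at most one end at that vertex. An independent set meets at most one interface at each vertex. Hence the optimum is the maximum, over all selections, of $\alpha$ after the interfaces of unselected ends are deleted.

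Let $E$ be the set of selected ends of an edge $e$. Let $A(e,E)$ consist of

- what remains of the strip of $e$;
- the parts $\eta(u)$ of the vertices that select an end of $e$;
- the parts of the triangles containing $e$, if both ends are selected.

Each triangle has at most one edge with both ends selected. By the adjacency rules, the sets $A(e,E)$ and the unused vertex and triangle parts are disjoint and pairwise nonadjacent. All of them are narrow.

Let $\gamma(e,E)$ be $\alpha(A(e,E))$ minus the sum of $\alpha(\eta(o))$ over the vertex and triangle parts included in $A(e,E)$. Up to a constant, the value of a selection is $\sum_e\gamma(e,E_e)$, where $E_e$ is the set of selected ends of $e$.

*Matching.* Build a multigraph on $V(H)\cup E(H)$. For each end $i$ of $e$ at $u$, join $u$ to $e$ with weight $\gamma(e,\{i\})-\gamma(e,\varnothing)$. For each edge $e=uv$ with $u\neq v$, join $u$ to $v$ with weight $\gamma(e,\text{both ends})-\gamma(e,\varnothing)$.

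Matchings correspond bijectively to selections, and their weights agree up to a constant. A maximum weight matching [7] gives an optimal selection, and hence an optimal strategy. ∎

## C Balanced structures

Fix a module $M$ of a balanced component. Give its histories nonnegative weights $w$ and its pins weight zero. A *solution* is an independent set of $G^+(M)$ with one pin of each port. It *uses* $I$ if one of its histories involves $I$. If it does not use $I$, its pin at $I$ can be changed freely.

For an assignment $y$ of actions to ports, let $f_M(y)$ be the maximum weight of a solution with those pins. The module solver computes $f_M(y)$. Solving the game amounts to maximizing $\sum_M f_M(y)$.

Let $X,Y$ be solutions, and let $C$ be a connected component of the graph induced by $X\triangle Y$. Then $X\triangle C$ and $Y\triangle C$ are solutions, and the sum of their weights is $w(X)+w(Y)$. We call this *swapping* $C$.

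Say that $C$ *moves* $I$ if it contains a pin of $I$. In that case it contains the pins of both $X$ and $Y$ at $I$. It also contains all their histories involving $I$, since each is adjacent to the other solution's pin.

**Lemma C1.** *If $C$ moves at least two ports, each of these ports is used by exactly one of $X,Y$. If $C$ moves exactly $I$ and $J$, they are used by the same solution if and only if $\chi(M,I)=\chi(M,J)$.*

*Proof.* Let $C$ move $I$, and let $A$ be the set of histories in $C$ that involve $I$. Pins of $I$ are adjacent in $C$ only to one another and to $A$, so $A$ is nonempty.

Take a shortest path $h_1,\ldots,h_k,t$ in $C$ from $A$ to a pin of another port. Its vertices before $t$ are histories, and only $h_1$ involves $I$. Say $h_1\in X$, and let $t_a\in X$ and $t_b\in Y$ be the pins at $I$. Then $t_b,h_1,\ldots,h_k,t$ is a link.

Suppose that some $p\in A$ lies in $Y$. It is adjacent to $h_1$. It is not adjacent to the next vertex of the path, which also lies in $Y$. By minimality it is not adjacent to any later vertex. So $t_a,p,h_1,\ldots,h_k,t$ is a link between the same ports with the opposite parity. This contradicts balance.

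For the second claim, take a shortest path in $C$ from the histories involving $I$ to those involving $J$. It contains no pin, and adding a pin at each end makes it a link. Its histories alternate between $X$ and $Y$. Thus its end histories lie in the same solution exactly when its length is odd. ∎

For an action $a$ of a port $I$, let $g_M(a)$ be the maximum weight of a solution that contains $t_a$ and uses $I$. Such a solution exists by (H). We compute $g_M(a)$ by trying each history containing $a$ and calling the solver on the histories that do not conflict with it.

**Lemma C2.** *If $g_M(a)\geq g_M(b)$ for actions $a,b$ of $I$, then $f_M(a,z)\geq f_M(b,z)$ for every assignment $z$ to the other ports.*

*Proof.* Suppose that $f_M(b,z)>f_M(a,z)$. An optimal solution $X$ for $(b,z)$ must use $I$. Let $Y$ attain $g_M(a)$.

Both solutions use $I$, so by Lemma C1 the component that moves $I$ moves no other port. Swap it. Then $X$ becomes a solution for $(a,z)$ and loses weight. So $Y$ gains weight, and it now contains $t_b$ and uses $I$. This gives $g_M(b)>g_M(a)$. ∎

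**Lemma C3.** *Let $a\ne b$ be actions of $I$, and $c\ne d$ actions of another port $J$, with $g_M(a)\ge g_M(b)$ and $g_M(c)\ge g_M(d)$. Fix the other ports and put*

$$\Delta=f_M(a,c)+f_M(b,d)-f_M(a,d)-f_M(b,c).$$

*Then $\Delta\geq0$ if $\chi(M,I)=\chi(M,J)$, and $\Delta\leq0$ otherwise.*

*Proof.* Suppose that the colours agree. Take optimal solutions $X$ for $(a,d)$ and $Y$ for $(b,c)$. If different components move $I$ and $J$, swapping one of them gives $\Delta\ge0$. Otherwise, by Lemma C1, one solution uses neither port.

- If it is $Y$, then $f_M(b,d)\ge f_M(b,c)$. Lemma C2 gives $f_M(a,c)\ge f_M(a,d)$.
- If it is $X$, then $f_M(b,d)\ge f_M(a,d)$. Lemma C2 gives $f_M(a,c)\ge f_M(b,c)$.

Suppose that the colours differ. Take optimal solutions $X$ for $(a,c)$ and $Y$ for $(b,d)$. If different components move $I$ and $J$, a swap gives $\Delta\le0$. Otherwise $X$ uses exactly one of the two ports.

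- If it uses $I$, then $f_M(a,d)\ge f_M(a,c)$. Lemma C2 gives $f_M(b,c)\ge f_M(b,d)$.
- If it uses $J$, then $f_M(b,c)\ge f_M(a,c)$. Lemma C2 gives $f_M(a,d)\ge f_M(b,d)$.

In each case, adding the two inequalities proves the claim. ∎

**Proof of Theorem 7.** In each module, find one link for each pair of ports by Lemma A1. Solve the equations of Definition 6 for these links modulo two. In a balanced component, all links of a module between the same ports have the same parity. So any solution $\chi$ is a valid colouring.

Consider a port $I$ in modules $M_0,M_1$, where $\chi(M_i,I)=i$. Repeatedly delete an action if another remaining action is at least as good for both $g_{M_0}$ and $g_{M_1}$. By Lemma C2 this preserves the optimum. Order the remaining actions by increasing $g_{M_1}$, which is also the order of decreasing $g_{M_0}$.

In these orders, Lemma C3 says that every $f_M$ has increasing differences in every pair of ports. On a product of chains, this implies supermodularity [22].

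Encode each action by the initial segment of its chain that ends at it. Then $-\sum_M f_M$ becomes a submodular function on an explicitly described family of sets closed under union and intersection. Such a function can be minimized in polynomial time from an evaluation oracle [12, Chapter 10]. The module solver provides this oracle and extends the optimal port assignment to a strategy. ∎

## D The dichotomy

### D.1 Partial rewirings and wires

A *partial rewiring* of $B$ consists of some copies of modules and ports, with a partial matching and action bijections for each incidence.

A partial rewiring with $m$ copies extends to a rewiring with $O(m)$ copies in which the given modules share no further port. First attach a fresh port copy wherever a given module copy has an unattached port. Then add copies until all types are equally numerous, and extend each matching to a perfect one. This is the usual completion of a graph immersion to a cover [20].

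A walk is *non-backtracking* if it never traverses an edge and immediately returns along it. We use the following standard fact [11].

> **(W)** Let a finite connected graph have minimum degree at least two and not be a cycle. For any two oriented edges, some non-backtracking walk begins with the first and ends with the second.

By concatenation, the walk can be made arbitrarily long and can contain any prescribed non-backtracking segment.

For the rest of D.1 and D.2, fix a component of $B$ that is neither tripod-free nor balanced. It is not a single module or a cycle, so (W) applies to its incidence graph.

A *wire* from $(M,I)$ to $(M',J)$ is a partial rewiring with chosen histories that induce a path on at least three vertices. The first history lies in a copy of $M$ and is the only chosen history involving its copy of $I$. That port copy is attached to no other module. The last history satisfies the same conditions for $(M',J)$. The *parity* of the wire is that of its number of chosen histories.

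A sufficiently long non-backtracking walk $I_0,M_1,I_1,\ldots,M_r,I_r$ gives a wire. Use a fresh copy for each term, and choose the histories of a tight link in each module. At each inner port, choose the action bijections so that the two end histories conflict.

**Lemma D1.** *Any two incidences of the component, equal or not, are joined by wires of both parities.*

*Proof.* We distinguish three cases.

*Case 1: some port $K$ lies in at least three modules.* Route the walk through $K$ at an inner position. To change the parity, choose the bijections there so that both end histories use the same action. Attach a copy of a third module, and choose in it one history that uses another action of $K$. This inserts one vertex into the path.

*Case 2: some module has links of both parities between two ports.* Route the walk through these ports and this module, with other modules before and after it. Either link can be used there. The neighbouring links are tight, so their end histories can be assigned the actions of its two pins. They then have exactly the adjacencies of those pins within the link.

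*Case 3: neither of the above.* Every port lies in two modules, so some module has a tripod. All links of $M$ from $I$ to $J$ have the same parity $k_M(I,J)$. By Lemma A1 they are tight.

Form a digraph on the incidences. Draw an arc from $(M,I)$ to $(M',J)$ whenever $J\ne I$ is a port of $M$ and $M'$ is the other module at $J$. Label it $k_M(I,J)$. By (W), the digraph is strongly connected. Its walks describe wires, so it suffices to find a closed walk with odd total label.

Suppose there is none. Then there is a function $\varphi$ on incidences such that every arc satisfies

$$k_M(I,J)=\varphi(M,I)+\varphi(M',J)\pmod 2.$$

Let $\psi(J)$ be the sum of $\varphi$ over the two incidences at $J$. Then

$$k_M(I,J)=\varphi(M,I)+\varphi(M,J)+\psi(J)\pmod 2.$$

Since $k_M$ is symmetric and the component is connected, $\psi$ is constant. If $\psi=1$, then $\varphi$ shows that the component is balanced. Hence $\psi=0$, and any three ports of a module satisfy

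$$k_M(I,J)+k_M(J,K)+k_M(I,K)=0\pmod2.\tag{1}$$

Take a smallest tripod. If its three pins are leaves, it consists of three paths meeting at a history. In the three links between the pins, this history is counted three times and every other history twice. This contradicts (1).

Otherwise the tripod is a path with a pin $t_a$ of some port $J$ in its interior. The neighbours $h,h'$ of $t_a$ are nonadjacent histories, so they use the same action $b\ne a$ at $J$. By (H), cutting $h'$ after $b$ and replacing $b$ by $a$ gives a history $p$.

Consider the half $t_a,h,\ldots$ of the tripod. It is a link, and so it is tight. Its vertices after $h$ neither involve $J$ nor conflict with $h'$. Hence they do not conflict with $p$. Therefore $t_b,p,h,\ldots$ is a link between the same ports, and it is longer by one. This puts us in Case 2, a contradiction. ∎

### D.2 Hardness

**Proof of Theorem 8.** We first define a gadget to which three wires can be attached.

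If some port lies in at least three modules, the gadget is one copy of that port. Attach wires whose end modules are copies of three different modules. Assign the actions $a,b,a$ to their end histories, where $a\neq b$. These histories induce a path.

Otherwise the gadget is a copy of a module with a tripod, in which we choose the histories of a smallest tripod. At the port of each pin, attach a wire that starts in the other module of that port. Assign the pin's action to the wire's end history, which then takes the place of the pin.

In both cases, the gadget and the three end histories induce a tree whose leaves are among those end histories. Once the wires are included, exactly one vertex of this tree has degree three and all others have degree two. Call that vertex the *centre*.

Given a cubic graph $F$ on $n$ vertices, take one gadget per vertex and one wire per edge. By Lemma D1, choose each wire so that the path between the two centres has an odd number of edges. Since $B$ is fixed, the wires come from a fixed finite list. Complete the construction to a rewiring $T$ of size $O(n)$, wiring the other components of $B$ arbitrarily.

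The chosen histories induce a subdivision of $F$ with an even number of new vertices on each edge. Let $s=O(n)$ be the total number of new vertices. Subdividing an edge twice raises the independence number by one [19]. So the subdivision has independence number $\alpha(F)+s/2$.

Give weight one to the chosen histories and zero to all others. Lemma 1 produces a game on $T$ with nonnegative payoffs and value $\alpha(F)+s/2$. Maximum independent set is NP-hard and APX-hard on cubic graphs [1]. Since $\alpha(F)\ge n/4$ and $s=O(n)$, the reduction preserves a constant relative gap. ∎

### D.3 The reach of spans

**Lemma D2.** *If $T'$ is an A-loss recall span of $T$, then $T$ has a $(\max,+)$ circuit with $O(|T||T'|)$ gates.*

*Proof.* We recurse on the history set $S$ of $T'$. We maintain a family $R$ of action sequences, labelled by leaves of $T$, whose indicators lie in the linear span of the indicators of $S$ and the constants. Initially $R$ consists of the action sequences of all leaves of $T$.

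Add the weights of the empty members of $R$. Divide $S$ into components according to shared information sets. The indicator of a nonempty $r\in R$ is a sum of functions, each depending on one component. Its mixed difference in any two of its information sets is not identically zero. So all its information sets lie in one component. Fixing the actions in the other components shows that it lies in the span of this component and the constants. We may therefore treat the components separately and add the results.

By A-loss recall, histories involving a common information set begin at the same information set. Thus all histories of a component begin at one set $I$. For each action $a$ of $I$, discard the members of $S$ and $R$ that conflict with $a$, delete $a$ from the rest, and recurse. Take the maximum of the results. Both A-loss recall and the span condition are preserved.

There is at most one recursive call per history of $T'$, and there are $O(|T'|)$ histories. Each call accounts for $O(|T|)$ gates. ∎

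**Proof of Theorem 10.** (1) As in [10], we obtain an A-loss recall span by branching on information sets and separating independent parts with chance nodes. Every component of a rewiring is a single module or a cycle. Branch on one port to cut a cycle into a path, and then recursively on the middle port of each path.

If ports have at most $q$ actions, the size for a path of $m$ modules satisfies $\sigma(m)\le2q\,\sigma(\lceil m/2\rceil)$ and $\sigma(1)=O(1)$. For fixed $B$ this is polynomial in $m$.

(2) Choose a vertex of degree at least three in the incidence graph, and three edges at it. Let $F$ be a cubic expander on $n$ vertices, so that $F$ has treewidth $\Omega(n)$. Take a copy of the chosen vertex for each vertex of $F$. By (W), join these copies along the edges of $F$ using non-backtracking walks of bounded length. Complete this to a rewiring $T$ of size $O(n)$. Its incidence graph contains a subdivision of $F$ and has treewidth $\Omega(n)$.

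Let $L$ be the conflict graph on the leaves of $T$. Its maximum degree is bounded in terms of $B$, and the leaves of each module induce a connected subgraph. Contracting the modules gives a graph in which the modules at any port form a clique. Adding a vertex for each port, adjacent to its clique, raises treewidth by at most one and gives a supergraph of the incidence graph. So $L$ has treewidth $\Omega(n)$.

A circuit for $T$ computes the maximum weight of an independent set of $L$ for nonnegative weights. Replacing each input $w$ by $\max(w,0)$ extends it to all real weights. Korhonen [17, Theorem 1] proves that such a circuit has $2^{\Omega(k/d)}$ gates for every graph of treewidth $k$ and maximum degree $d$. This gives the circuit bound, and Lemma D2 gives the bound on spans. ∎

## E Two-player games

**Proof of Corollary 11.** Since Max has perfect recall, her behavioral strategies are represented by the points $p$ of a realization polytope with a polynomial-size description. Since Min is not absentminded, he has a pure best response to each of them.

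The maxmin value is therefore the largest $v$ for which some $p$ earns at least $v$ against every pure strategy of Min. Each of these constraints is linear in $(p,v)$ and has polynomial bit length.

For rational $p$, absorb Max's realization probabilities into the leaf weights and negate them. Finding a violated constraint is then a one-player game on $T_{\mathrm{Min}}$, which Theorems 5 and 7 solve. As in [16], the ellipsoid method [12] finds an optimal pair $(p,v)$ in polynomial time. The realization plan $p$ gives the required behavioral strategy. ∎
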